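# A constant-factor guarantee for exchange descent on quadratic assignment problems with one random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic assignment problem in which one matrix is arbitrary and the other has independent Gaussian entries. A permutation is measured by its advantage over the average permutation. We analyze the procedure that rounds one gradient step from the center of the Birkhoff polytope and then applies steepest pairwise exchange. This is the first iteration of the $L_p$ regularization algorithm of Jiang, Liu and Wen. We prove that, with high probability, it attains an absolute constant fraction of the optimal advantage within $n$ exchanges. No structure is assumed for the deterministic matrix. We also determine the optimal advantage up to absolute constants, in terms of linear assignment problems. Local optimality alone cannot give the guarantee: in the same model, a locally 2-optimal permutation can lose a power of $n$.

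## 1. Introduction

This paper concerns the quadratic assignment problem (QAP)

$$f^*=\min_{X\in\Pi_n} f(X),\qquad f(X)=\operatorname{tr}(A^{\mathsf T}XBX^{\mathsf T}),\tag{1.1}$$

where $\Pi_n$ is the set of permutation matrices. The matrix $A$ is any real matrix with zero diagonal. Unless stated otherwise, $B$ is symmetric with zero diagonal and i.i.d. Gaussian entries above the diagonal. Different choices of $A$ give facility layout with arbitrary distances and random flows, as well as randomly weighted traveling salesman, bisection, linear arrangement and densest subgraph problems.

Let $\bar f$ be the average of $f$ over $\Pi_n$, and define

$$\operatorname{adv}(X)=\bar f-f(X),\qquad \operatorname{adv}^*=\bar f-f^*.$$

The ratio $f(X)/f^*$ says little about random instances, since it often tends to one for every permutation [8]. The ratio $\operatorname{adv}(X)/\operatorname{adv}^*$ does not have this defect. It is unchanged by shifting or positively scaling the off-diagonal entries of $B$, so we take them to be standard Gaussian.

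Jiang, Liu and Wen [11] solve (1.1) by $L_p$-regularized relaxations, combined with rounding and pairwise exchange. In their tables our ratio corresponds to $1-\mathrm{gap}/\mathrm{Rgap}$, and it stays well away from zero on instances of very different structure. Their theory concerns exactness and stationarity and does not bound this ratio. Our goal is a bound that holds for every $A$.

### 1.1. Related works

In the worst case, the QAP has no constant-factor approximation under standard complexity assumptions; see [13] and the references there. Barvinok and Stephen [2] obtain a fraction of order $n^{-2}$ of the optimal advantage by sampling. They also suggest that local search may behave well on average instances. The classical guarantees for pairwise exchange [1, 10] compare a local optimum with the average cost and give no positive fraction of $\operatorname{adv}^*$.

When both matrices are random, Rhee [15] showed that a greedy construction attains the optimal order $n^{3/2}\sqrt{\log n}$. For two independent Erdős–Rényi graphs in a dense regime, Du, Gong and Huang [6] found the sharp ratio $\sqrt{8/9}$ for online algorithms. Their constant is much better than ours, but it concerns sequential constructions and uses the randomness of both matrices.

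The model with one arbitrary matrix was studied by Paul, Shao and Stanley [14] with the replica method. Their prediction for the optimum contains an undetermined function of the arbitrary matrix.

### 1.2. Our contribution

We define a number $\Lambda(A)$, the sum of two expected linear assignment values. Theorem 5.1 shows that the permutation $\pi_n$ obtained after one rounded gradient step and at most $n$ steepest exchanges satisfies

$$c\,\Lambda(A)\le \operatorname{adv}(\pi_n)\le \operatorname{adv}^*\le 4\Lambda(A)$$

with probability at least $1-Cn^{-c}$. The constants are absolute. We know of no earlier constant-factor bound on the advantage reached by exchange descent in this model. Theorem 5.3 treats other starting points and non-Gaussian entries under additional assumptions. Theorem 6.1 shows that polynomially bad local optima exist.

The main difficulty is that the first exchange already depends on all of $B$, so no fresh randomness remains. We therefore prove a deterministic-looking inequality that holds simultaneously on a Hamming ball of linear radius: every permutation in the ball is either good or admits a large improving exchange.

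Our main tool is an increment bound for convex functions under rotations (Lemma 3.5). It plays the role that the theorems of Gordon [9] and Schechtman [16] play for sets of vectors. Other matrix versions of Gordon's theorem appear in [21, 22].

### 1.3. Notation

Let $\mathcal N=\{1,\dots,n\}$, and let $\mathbf e$ be the all-ones vector. We identify a permutation $\pi$ with the matrix $X$ having $X_{x,\pi(x)}=1$, and put $Q_\pi=X^{\mathsf T}$. We write $B^\pi_{xy}=B_{\pi(x)\pi(y)}$. A permutation is locally 2-optimal if no exchange of two of its values decreases $f$.

For $S\subseteq\mathcal N$, $I_S$ is the diagonal projection onto $S$. The $x$-th row of a matrix $V$ is $V_x$. The group of signed permutation matrices is $\Gamma$. The letters $g$ and $G$ denote standard Gaussian vectors and matrices, and $\Phi$ is the normal distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line. We always assume that $n$ exceeds a suitable absolute constant.

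### 1.4. Organization

Section 2 decomposes the objective and lists the Gaussian inequalities that we use. Section 3 develops estimates for linear assignment, and Section 4 proves the inequality on a Hamming ball. The algorithm is analyzed in Section 5. Section 6 constructs bad local optima, and Section 7 concludes.

## 2. Preliminaries

There is a unique decomposition

$$-(A_{xy}+A_{yx})=a_0+\alpha_x+\alpha_y+M_{xy}\qquad(x\ne y),$$

where $\mathbf e^{\mathsf T}\alpha=0$, and $M$ is symmetric with zero diagonal and $M\mathbf e=0$. With $\beta=B\mathbf e$, it gives

$$\operatorname{adv}(\pi)=\ell(\pi)+q(\pi),\qquad \ell(\pi)=\sum_x\alpha_x\beta_{\pi(x)},\qquad q(\pi)=\sum_{x<y}M_{xy}B^\pi_{xy}.\tag{2.1}$$

Both $\ell$ and $q$ have average zero over all permutations. Since $M\mathbf e=0$, each $q(\pi)$ is uncorrelated with $\beta$. Hence **the process $q$ is independent of $\beta$**.

We use the following standard results [3, 20]. All index sets are finite.

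* **(G1) Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X_t\le\mathbb E\max Y_t$.
* **(G2) Concentration.** If $F$ is $K$-Lipschitz, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2K^2/2}$. Hence $N$ such functions satisfy $\mathbb E\min_jF_j\ge\min_j\mathbb EF_j-K\sqrt{2\log N}$.
* **(G3) Sudakov minoration.** If $v_1,\dots,v_N$ have mutual distances at least $\delta$, then $\mathbb E\max_j\langle v_j,g\rangle\ge c\delta\sqrt{\log N}$.
* **(G4) Talagrand's comparison theorem.** If $\mathbb Ee^{\lambda(Z_s-Z_t)}\le e^{\lambda^2\|v_s-v_t\|^2/2}$ for all $s,t,\lambda$, then $\mathbb E\max_t(Z_t-Z_{t_0})\le C\,\mathbb E\max_t\langle v_t,g\rangle$.
* **(G5) Isoperimetry.** If a set has Gaussian measure $\Phi(b)$, its $\tau$-neighborhood has measure at least $\Phi(b+\tau)$. In particular, if the neighborhood has measure $\eta\le1/2$, the set has measure at most $e^{-\tau^2/2}\eta$.

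## 3. Estimates for Gaussian linear assignment

### 3.1. The assignment value

For a matrix $V$ and independent $g_1,\dots,g_N$, define

$$L_N(V)=\mathbb E\max_\varphi\sum_{x\in\operatorname{dom}\varphi}\langle V_x,g_{\varphi(x)}\rangle,$$

where $\varphi$ ranges over partial injections from the rows of $V$ into $\{1,\dots,N\}$. The scale of problem (1.1) is

$$\Lambda=L+L_{\rm lin},\qquad L=L_n(M),\qquad L_{\rm lin}=\mathbb E\max_\pi\ell(\pi).\tag{3.1}$$

The function $L_N$ is convex and positively homogeneous. The quantity $L_N(I_SV)$ is nondecreasing and subadditive in each of $N$ and $S$. Offering each row its own vector shows that

$$\sum_x\|V_x\|\le3L_N(V)\quad\text{if $V$ has at most $N$ nonzero rows.}\tag{3.2}$$

For $V$ with $n$ rows, separating positive and negative terms gives

$$L_n(V)\le\mathbb E\max_{P\in\Gamma}\langle PV,G\rangle\le2L_n(V).\tag{3.3}$$

The first lemma shows that fluctuations are small compared with $\Lambda$.

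**Lemma 3.1.** *We have $\|M\|_F+\sqrt n\,\|\alpha\|\le C\Lambda/\sqrt{\log n}$.*

*Proof.* Let $V\neq0$ have $n$ rows summing to zero, and let $P$ be uniform on $\Pi_n$. The matrix $VV^{\mathsf T}$ has zero row and column sums, so

$$\mathbb E\langle V,PV\rangle^2=\frac{\|VV^{\mathsf T}\|_F^2}{n-1}\le\frac{\|V\|_F^4}{n-1}.$$

Thus $\|PV-V\|_F<\|V\|_F$ has probability at most $4/(n-1)$. A maximal $\|V\|_F$-separated subset of the orbit of $V$ therefore has at least $(n-1)/4$ elements. By (G3),

$$\mathbb E\max_{P\in\Pi_n}\langle PV,G\rangle\ge c\sqrt{\log n}\,\|V\|_F.$$

Apply this to $V=M$ and $V=\alpha$, noting that $\beta$ has covariance $(n-2)I+\mathbf e\mathbf e^{\mathsf T}$. ∎

Next we show that additional vectors or capacities increase the value only slowly.

**Lemma 3.2.** *Let $V$ have at most $N$ nonzero rows, and let $\rho\ge2$. Suppose that rows are assigned to $N'$ independent Gaussian vectors, each accepting up to $k$ rows, where $kN'\le\rho N$. Then the expected optimal value is at most $C\sqrt{\log\rho}\,L_N(V)$.*

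*Proof.* Discard the zero rows, and write $v=L_N(V)$, which we may assume positive. Choose $0\le t<N$ with $L_{t+1}(V)-L_t(V)\le v/N$. Let $p_x\ge0$ be the contribution of row $x$ to an optimal assignment to $g_1,\dots,g_t$. Moving $x$ to $g_{t+1}$ changes the value by $\langle V_x,g_{t+1}\rangle-p_x$. By Jensen's inequality,

$$F(g):=\max_x\big(\langle V_x,g\rangle-\mathbb Ep_x\big)_+\quad\text{satisfies}\quad \mathbb EF\le v/N.$$

Put $\tau=\sqrt{2\log\rho}$ and

$$u_x=\mathbb Ep_x+2v/N+\tau\|V_x\|,\qquad F'(g)=\max_x\big(\langle V_x,g\rangle-u_x\big)_+.$$

For $s\ge0$, the $\tau$-neighborhood of $\{F'>s\}$ lies in $\{F>s+2v/N\}$. The latter has measure at most $1/2$ by Markov's inequality. Applying (G5) and integrating over $s$ gives $\mathbb EF'\le v/(\rho N)$.

Every admissible assignment has value at most $\sum_xu_x+k\sum_{i\le N'}F'(g_i)$. By (3.2), the expectation of this bound is at most $(4+3\tau)v$. ∎

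The next proof uses (G4) in a dual form, in the spirit of [19].

**Lemma 3.3.** *If $T_1,\dots,T_r\subseteq\mathcal N$ are disjoint, then $\sum_kL_n(MI_{T_k})\le C\sqrt r\,L$.*

*Proof.* Let $P_k$ maximize $\langle PMI_{T_k},G\rangle$ over $\Gamma$. Put $W_k=\mathbb E[P_k^{\mathsf T}G]\,I_{T_k}$ and $W=\sum_kW_k$. By (3.3), the sum in the statement is at most $\langle M,W\rangle$.

Let $\hat P$ be uniform on $\Gamma$ and independent of $G$. Then $\hat PP_k^{\mathsf T}$ is also uniform and independent of $G$, so $\hat PP_k^{\mathsf T}G$ is standard Gaussian. By Jensen's inequality, every matrix $V$ satisfies

$$\mathbb Ee^{\langle V,\hat PW_k\rangle}\le e^{\|VI_{T_k}\|_F^2/2}.$$

Hölder's inequality now gives

$$\mathbb Ee^{\langle V,\hat PW\rangle}\le\prod_k\big(\mathbb Ee^{r\langle V,\hat PW_k\rangle}\big)^{1/r}\le e^{r\|V\|_F^2/2}.$$

Since $\langle M,W\rangle=\langle\hat PM,\hat PW\rangle$, (G4) and (3.3) yield

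$$\langle M,W\rangle\le\mathbb E\max_{P\in\Gamma}\langle PM,\hat PW\rangle\le C\sqrt r\,L.\qquad∎$$

### 3.2. Bounds that are uniform over permutations

The upper bound is a variant of Chevet's inequality [5].

**Lemma 3.4.** *Let $\mathcal Z$ be a finite set of $n\times n$ matrices of operator norm at most $\kappa$. Then*

$$\mathbb E\max_{Z\in\mathcal Z,\ Q\in\operatorname{conv}\Gamma}|\langle ZMQ^{\mathsf T},B\rangle|\le2\,\mathbb E\max_{Z\in\mathcal Z}\langle ZM,G\rangle+4\kappa L.$$

*In particular, $\mathbb E\max_\pi q(\pi)\le3L$.*

*Proof.* By linearity and symmetry, we may take $Q\in\Gamma$ and drop the absolute value. We have $\operatorname{Var}\langle V,B\rangle\le2\|V\|_F^2$, and $M$ is symmetric. Hence the increment between $(Z,Q)$ and $(Z',Q')$ has variance at most

$$4\|(Z-Z')M\|_F^2+4\kappa^2\|(Q-Q')M\|_F^2.$$

Apply (G1) with the process $2\langle ZM,G\rangle+2\kappa\langle QM,G'\rangle$, where $G'$ is independent of $G$, and then use (3.3). For the last claim, take $\mathcal Z=\Pi_n$ and note that $2q(\pi)=\langle Q_\pi MQ_\pi^{\mathsf T},B\rangle$. ∎

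Uniform lower bounds come from the following lemma. Its proof combines the Maurey–Pisier idea of interpolating along a rotation with a change of variables of the kind studied in [18].

**Lemma 3.5.** *Let $\psi(z)=\max_j(c_j+\langle v_j,z\rangle)$ be a finite maximum. Let $O_1,O_2$ be orthogonal, and put $\delta=\max_j\|(O_1-O_2)^{\mathsf T}v_j\|$. Then, for all real $t$,*

$$\mathbb E\exp\big(t[\psi(O_1g)-\psi(O_2g)]\big)\le e^{2t^2\delta^2}.$$

*Proof.* Replacing $g$ by $O_2^{\mathsf T}g$, we may assume that $O_2=I$. After adding an unused coordinate, we may also assume that $\det O_1=1$. Write $O_1=e^\Omega$, where $\Omega$ is skew-symmetric and is formed from the principal rotation angles of $O_1$. These angles satisfy $|\theta|\le2|e^{i\theta}-1|$, so $\|\Omega v_j\|\le2\delta$.

Approximate $\psi$ uniformly by $\lambda^{-1}\log\sum_je^{\lambda(c_j+\langle v_j,z\rangle)}$. We may thus assume that $\psi$ is smooth and convex, with $\|\Omega\nabla\psi\|\le2\delta$ everywhere. Each $g_s=e^{s\Omega}g$ is standard Gaussian, and

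$$\psi(O_1g)-\psi(g)=\int_0^1\langle\nabla\psi(g_s),\Omega g_s\rangle\,ds.$$

By Jensen's inequality, it suffices to bound $\mathbb Ee^{t\langle\nabla\psi(g),\Omega g\rangle}$.

Consider the map $T(z)=z+t\Omega\nabla\psi(z)$. For every positive semidefinite $H$,

$$\det(I+t\Omega H)=\det(I+tH^{1/2}\Omega H^{1/2})\ge1,$$

because $H^{1/2}\Omega H^{1/2}$ is skew-symmetric. Thus $T$ has Jacobian at least one. It is also injective, since $T(z)-T(z')=(I+t\Omega H)(z-z')$, where $H$ is the average Hessian of $\psi$ on the segment from $z'$ to $z$.

Let $\phi$ be the standard Gaussian density. Changing variables gives

$$1\ge\int\phi(T(z))\,dz=\mathbb E\exp\Big(t\langle\nabla\psi(g),\Omega g\rangle-\tfrac{t^2}2\|\Omega\nabla\psi(g)\|^2\Big).$$

The claim follows. ∎

We apply the lemma to the orthogonal maps $Y\mapsto YQ$. Let $\psi(Y)=\max_j(c_j+\langle V^{(j)},Y\rangle)$, and let $\mathcal Q$ be a set of permutation matrices containing $I$. Suppose that, for some matrix $W$,

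$$\|V^{(j)}(Q-Q')^{\mathsf T}\|_F\le\kappa\|(Q-Q')W\|_F\qquad\text{for all $j$ and all }Q,Q'\in\mathcal Q.$$

Then Lemma 3.5 and (G4) give

$$\mathbb E\min_{Q\in\mathcal Q}\psi(GQ)\ge\mathbb E\psi(G)-C\kappa\,\mathbb E\max_{Q\in\mathcal Q}\langle QW,G'\rangle.\tag{3.4}$$

## 4. Improving exchanges near a fixed permutation

Exchanging $\pi(x)$ and $\pi(y)$ increases $q$ by

$$d_\pi(x,y)=\sum_{z\ne x,y}(M_{xz}-M_{yz})(B^\pi_{yz}-B^\pi_{xz}).$$

Define

$$\Psi(\pi)=\max_{\mathcal M}\sum_{\{x,y\}\in\mathcal M}d_\pi(x,y),$$

where $\mathcal M$ ranges over matchings, that is, possibly empty sets of disjoint pairs. If all pairs of $\mathcal M$ lie in a set $R$, then

$$\sum_{\{x,y\}\in\mathcal M}d_\pi(x,y)=\langle V,B^\pi\rangle\quad\text{with}\quad\|V\|_F\le2\|I_RM\|_F.\tag{4.1}$$

Indeed, if $x$ is matched to $y$, then $V_x$ is $M_y-M_x$ with entries $x$ and $y$ set to zero.

The aim of this section is the following result.

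**Theorem 4.1.** *There are an absolute integer $r$ and an absolute constant $c_0\in(0,1]$ with the following property. Let $\mathcal B(\pi_0)$ be the set of permutations that differ from a fixed $\pi_0$ in at most $m=\lfloor n/r\rfloor$ positions. Then*

$$\mathbb E\min_{\pi\in\mathcal B(\pi_0)}\big(q(\pi)+2\Psi(\pi)\big)\ge c_0L.$$

Until the end of this section, $r$ is an integer parameter with $48\le r\le n$, and the constants $C$ do not depend on it. We distinguish two cases, according to whether some $m$ rows of $M$ carry a substantial part of $L$.

We begin with a deterministic lemma, which refines the neighborhood averaging of [10]. Fix $\pi$ and put $h=MB^\pi$. Expanding the definition gives

$$d_\pi(x,y)=h_{xy}+h_{yx}-h_{xx}-h_{yy}+2M_{xy}B^\pi_{xy},\tag{4.2}$$

which also holds for $x=y$.

**Lemma 4.2.** *There are $p_x,s_x\ge0$ such that $d_\pi(x,y)\le p_x+p_y$, $p_*:=\sum_xp_x\le2\Psi(\pi)$, and*

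$$\sum_xs_x=2(n-1)\big(p_*+2q(\pi)\big),\qquad (n-2)(p_x+h_{xx})\le s_x+(h\mathbf e)_x.$$

*In particular, $q(\pi)+\Psi(\pi)\ge0$.*

*Proof.* Build a matching greedily from the pairs of positive gain, in decreasing order of gain. Let $p_x$ be the gain of the pair containing $x$, or zero if there is none. This gives the first two assertions.

Put $s_x=\sum_{y\ne x}\big(p_x+p_y-d_\pi(x,y)\big)\ge0$. We have $\mathbf e^{\mathsf T}h=0$ and $\operatorname{tr}h=2q(\pi)$, so (4.2) yields

$$s_x=(n-2)(p_x+h_{xx})+p_*+2q(\pi)-(h\mathbf e)_x.$$

Summing over $x$ gives the stated identity. Hence $p_*+2q(\pi)\ge0$, which implies the remaining assertions. ∎

### 4.1. A few rows carry a substantial value

In this case the bound holds for all permutations. The idea is to offer the important rows $r$ disjoint sets of locations. The available gain then grows like $r$, while all errors grow like $\sqrt r$.

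**Proposition 4.3.** *If $|S|\le m$, then*

$$\mathbb E\min_\pi\big(q(\pi)+2\Psi(\pi)\big)\ge\tfrac1{20}L_m(I_SM)-CL/\sqrt r.$$

*Proof.* Write $v=L_m(I_SM)$, and fix disjoint sets $K_1,\dots,K_r$ of size $m$. Let $\mathcal Z$ consist of the sums $Z^{(1)}+\dots+Z^{(r)}$, where $Z^{(k)}$ is a partial permutation matrix supported on $K_k\times S$. Every $Z\in\mathcal Z$ has row sums at most $1$ and column sums at most $r$, and hence operator norm at most $\sqrt r$. Define

$$H_\pi(Y)=\max_{Z\in\mathcal Z}\langle ZMQ_\pi^{\mathsf T},Y\rangle.$$

*Step (i): a uniform lower bound for $H_\pi(B)$.* We have $\mathbb EH_{\rm id}(G)=rv$ and $H_\pi(G)=H_{\rm id}(GQ_\pi)$. By (3.4), with $W=M$ and $\kappa=\sqrt r$,

$$\mathbb E\min_\pi H_\pi(G)\ge rv-C\sqrt r\,L.\tag{4.3}$$

To pass to a symmetric matrix, write $G=(B+\tilde B)/\sqrt2$. Here $\tilde B$ is independent of $B$. Its off-diagonal part is skew-symmetric with standard Gaussian entries, and its diagonal entries are independent $N(0,2)$.

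If $V$ is supported on the rows in $K_k$, then

$$\operatorname{Var}\langle V,\tilde B\rangle\le\|V\|_F^2+\|VI_{K_k}\|_F^2.$$

Apply (G1) in each block and then use Lemma 3.3. For every fixed $\pi$, this gives

$$\mathbb EH_\pi(\tilde B)\le rv+\sum_kL_n\big(MI_{\pi^{-1}(K_k)}\big)\le rv+C\sqrt r\,L.\tag{4.4}$$

Now let $\hat\pi$ minimize $H_\pi(B)$. It is independent of $\tilde B$, and sublinearity gives $H_{\hat\pi}(B)\ge\sqrt2H_{\hat\pi}(G)-H_{\hat\pi}(\tilde B)$. By (4.3) and (4.4),

$$\mathbb E\min_\pi H_\pi(B)\ge(\sqrt2-1)rv-C\sqrt r\,L.\tag{4.5}$$

*Step (ii): comparison with exchanges.* Fix $\pi$ and $Z\in\mathcal Z$. Let $E=\{(x,y):Z_{\pi(y),x}=1\}$ and $\nu=Z^{\mathsf T}\mathbf e$. Each $y$ is the second entry of at most one pair in $E$, and $x$ is the first entry of $\nu_x\le r$ pairs. By (4.2) and Lemma 4.2,

$$\begin{aligned}\langle ZMQ_\pi^{\mathsf T},B\rangle=\sum_Eh_{xy}&\le p_*+\sum_x\nu_x(p_x+h_{xx})+\sum_E\big(h_{yy}-h_{yx}-2M_{xy}B^\pi_{xy}\big)\\&\le p_*+4r\big(p_*+2q(\pi)\big)+\mathcal E\\&\le8r\big(q(\pi)+2\Psi(\pi)\big)+\mathcal E.\end{aligned}\tag{4.6}$$

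Here $\mathcal E$ is the maximum, over all $\pi$ and $Z$, of

$$\frac3n|\nu^{\mathsf T}h\mathbf e|+\Big|\sum_Eh_{yy}\Big|+\Big|\sum_Eh_{yx}\Big|+2\Big|\sum_EM_{xy}B^\pi_{xy}\Big|.$$

*Step (iii): the error terms.* We apply Lemma 3.4 to each of them.

First, $\nu^{\mathsf T}h\mathbf e/n=\langle Z'MQ_\pi^{\mathsf T},B\rangle$ with $Z'=\mathbf e\nu^{\mathsf T}/n$. Since $\sum_x\nu_x\le n$, this matrix has operator norm at most $\sqrt r$. Moreover,

$$\mathbb E\max_{Z'}\langle Z'M,G\rangle\le\frac r{\sqrt n}\sum_x\|M_x\|\le3\sqrt r\,L.$$

The second and third sums also have the form $\langle Z'MQ_\pi^{\mathsf T},B\rangle$. Now $Z'$ is a $0$–$1$ matrix with column sums at most $1$ and row sums at most $r$. Its operator norm is at most $\sqrt r$, and Lemma 3.2 gives $\mathbb E\max_{Z'}\langle Z'M,G\rangle\le C\sqrt{\log r}\,L$.

For the last sum, let $D$ be a diagonal matrix of independent random signs. Let $D'$ be diagonal, with $D'_{yy}=D_{xx}$ if $(x,y)\in E$, and $D'_{yy}=0$ if there is no such $x$. The sum equals

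$$\mathbb E_D\big\langle(Q_\pi D)M(Q_\pi D')^{\mathsf T},B\big\rangle.$$

It is therefore covered by Lemma 3.4 with $\Gamma$ in place of $\mathcal Z$.

Altogether, $\mathbb E\mathcal E\le C\sqrt r\,L$. Combining (4.5) and (4.6) finishes the proof, since $(\sqrt2-1)/8>1/20$. ∎

### 4.2. Every small set of rows has a small value

We first bound the gain available at the center of the ball. Let $\Psi_R$ be defined like $\Psi$, using only pairs inside $R$.

**Lemma 4.4.** *If $|\mathcal N\setminus R|\le2m$, then*

$$\mathbb E\Psi_R({\rm id})\ge\tfrac1{40}L_n(I_RM)-\sum_{y\notin R}\|M_y\|-\|I_RM\|_F.$$

*Proof.* Choose disjoint sets $S',J',T$ of size $k=\lfloor n/3\rfloor$ uniformly at random. Put $S=S'\cap R$ and $J=J'\cap R$. Then $|J|\ge k-2m\ge n/4$.

Fix these sets and consider only matchings between $S$ and $J$. Conditioning on the block $B[J,T]$ and applying Jensen's inequality gives

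$$\mathbb E\Psi_R({\rm id})\ge\mathbb E\max_\varphi\sum_{x\in\operatorname{dom}\varphi}\big\langle(M_x-M_{\varphi(x)})I_T,\,g_{\varphi(x)}\big\rangle,$$

where $\varphi$ ranges over partial injections from $S$ to $J$.

The vectors $g_y$ are i.i.d., so the right side is unchanged if the rows $M_y$, $y\in J$, are permuted. By convexity, it can only decrease when all these rows are replaced by their mean. It is therefore at least

$$L_{|J|}(I_SMI_T)-\Big\|\sum_{y\in J}M_y\Big\|\ge\tfrac14L_n(I_SMI_T)-\Big\|\sum_{y\in J}M_y\Big\|.$$

Now average over the sets. Since $M$ has zero diagonal,

$$\mathbb E[I_SMI_T]=\frac{k^2}{n(n-1)}I_RM,\qquad\frac{k^2}{n(n-1)}\ge\frac1{10}.$$

Convexity of $L_n$ gives the first term of the claim. For the other two, expanding the square gives

$$\mathbb E\Big\|\sum_{y\in J}M_y\Big\|^2\le\Big\|\sum_{y\in R}M_y\Big\|^2+\|I_RM\|_F^2,$$

and $\sum_{y\in R}M_y=-\sum_{y\notin R}M_y$. ∎

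**Proposition 4.5.** *Suppose that $L_m(I_SM)\le r^{-1/4}L$ whenever $|S|\le m$. Then*

$$\mathbb E\min_{\pi\in\mathcal B({\rm id})}\Psi(\pi)\ge\Big(\tfrac1{40}-Cr^{-1/8}\sqrt{\log r}\Big)L.$$

*Proof.* Let $S_0$ index the $m$ rows of largest norm. By (3.2), every other row has norm at most $3r^{-1/4}L/m$, and the sum of all row norms is at most $3L$. Hence

$$\|I_{\mathcal N\setminus S_0}M\|_F\le3r^{-1/8}L/\sqrt m.\tag{4.7}$$

Fix $U\subseteq\mathcal N$ of size $m$, and put $R=\mathcal N\setminus(U\cup S_0)$. Since $n\le2rm$, Lemma 3.2 and subadditivity give

$$L_n(I_RM)\ge\big(1-Cr^{-1/4}\sqrt{\log r}\big)L.$$

Also, $\sum_{y\notin R}\|M_y\|\le6r^{-1/4}L$ by (3.2). Lemma 4.4 and (4.7) therefore yield

$$\mathbb E\Psi_R({\rm id})\ge\Big(\tfrac1{40}-Cr^{-1/8}\sqrt{\log r}\Big)L.\tag{4.8}$$

Let $\operatorname{Sym}(U)$ denote the permutations that fix every point outside $U$. The block $Y=B[R,U]$ has independent entries. For $\pi\in\operatorname{Sym}(U)$, with $Q_\pi$ restricted to $U$,

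$$\Psi_R(\pi)=\max_{\mathcal M}\Big(c_{\mathcal M}+\big\langle(P_{\mathcal M}-I)M[R,U],\,YQ_\pi\big\rangle\Big).$$

Here $P_{\mathcal M}$ exchanges the matched rows. The number $c_{\mathcal M}$ depends only on entries of $B$ with both indices outside $U$.

Condition on those entries and apply (3.4) with $\kappa=2$ and $W=M[U,\mathcal N]$. This gives

$$\mathbb E\min_{\pi\in\operatorname{Sym}(U)}\Psi_R(\pi)\ge\mathbb E\Psi_R({\rm id})-CL_m(I_UM)\ge\mathbb E\Psi_R({\rm id})-Cr^{-1/4}L.\tag{4.9}$$

By (4.1) and (4.7), the minimum in (4.9) is a $Cr^{-1/8}L/\sqrt m$-Lipschitz function of $B$. There are at most $(2er)^m$ choices of $U$. By (G2), minimizing over $U$ costs at most $Cr^{-1/8}\sqrt{\log r}\,L$.

Finally, $\mathcal B({\rm id})=\bigcup_U\operatorname{Sym}(U)$ and $\Psi\ge\Psi_R$. The claim follows from (4.8) and (4.9). ∎

*Proof of Theorem 4.1.* Relabeling the indices of $B$, we may assume that $\pi_0={\rm id}$. If some $S$ with $|S|\le m$ has $L_m(I_SM)>r^{-1/4}L$, Proposition 4.3 gives the lower bound $(r^{-1/4}/20-Cr^{-1/2})L$. Otherwise Proposition 4.5 applies, and $q+2\Psi\ge\Psi$ by Lemma 4.2. Both coefficients of $L$ are positive when $r$ is a sufficiently large absolute constant. ∎

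## 5. A guarantee for the algorithm

### 5.1. Gaussian entries and arbitrary $A$

We analyze the following procedure.

> **Algorithm 1: Exchange descent from the gradient start.**
>
> 1. Let $\pi_0$ minimize $\langle\nabla f(\mathbf e\mathbf e^{\mathsf T}/n),X\rangle$ over $\Pi_n$, with ties broken lexicographically.
> 2. For $k=0,1,\dots$, obtain $\pi_{k+1}$ from $\pi_k$ by an exchange that decreases $f$ the most. If no exchange decreases $f$, set $\pi_{k+1}=\pi_k$.

With the usual updating formulas [17], the first $n$ steps cost $O(n^3)$ operations.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every $A$, with probability at least $1-Cn^{-c}$,*

$$c\Lambda\le\operatorname{adv}(\pi_k)\le\operatorname{adv}^*\le4\Lambda\qquad\text{for all }k\ge n.\tag{5.1}$$

*Proof.* If $\Lambda=0$, then $f$ is constant on $\Pi_n$ by Lemma 3.1. Assume that $\Lambda>0$.

The gradient in Step 1 is $n^{-1}(A+A^{\mathsf T})\mathbf e\beta^{\mathsf T}$. Its inner product with $\pi$ equals a constant minus $\frac{n-2}n\ell(\pi)$. Thus $\pi_0$ maximizes $\ell$. It is a function of $\beta$, and so it is independent of the process $q$. Since $\Psi$ is determined by $q$, Theorem 4.1 applies conditionally on $\beta$.

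Fix a small absolute constant $\delta>0$. By (G2), (4.1), and Lemmas 3.1 and 3.4, the following hold with probability at least $1-Cn^{-c\delta^2}$:

$$\begin{gathered}|\max\ell-L_{\rm lin}|\le\delta\Lambda,\qquad\max(-\ell)\le L_{\rm lin}+\delta\Lambda,\qquad\max q\le3L+\delta\Lambda,\\ q(\pi_0)\ge-\delta\Lambda,\qquad\min_{\mathcal B(\pi_0)}(q+2\Psi)\ge c_0L-\delta\Lambda.\end{gathered}\tag{5.2}$$

These inequalities imply $\operatorname{adv}^*\le4\Lambda$. Since $\operatorname{adv}(\pi_k)$ is nondecreasing, it remains to find one $k\le n$ with $\operatorname{adv}(\pi_k)\ge c\Lambda$.

*Case 1: $L_{\rm lin}>c_0L/24$.* Then $L_{\rm lin}\ge c_0\Lambda/25$, and $\operatorname{adv}(\pi_0)\ge L_{\rm lin}-2\delta\Lambda\ge c\Lambda$.

*Case 2: $L_{\rm lin}\le c_0L/24$.* Put $\omega=\max\ell-\min\ell\le2L_{\rm lin}+2\delta\Lambda$. Let $\Delta(\pi)\ge0$ be the increase of $\operatorname{adv}$ when Step 2 is applied to $\pi$.

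The changes of $\ell$ under disjoint exchanges add up, so their sum has absolute value at most $\omega$. Therefore

$$\Psi(\pi)\le\tfrac n2\Delta(\pi)+\omega,\qquad q(\pi)\le\operatorname{adv}(\pi)+\omega.$$

By (5.2), every $\pi\in\mathcal B(\pi_0)$ satisfies

$$\operatorname{adv}(\pi)+n\Delta(\pi)\ge c_0L-6L_{\rm lin}-7\delta\Lambda\ge c_0L/2=:b.\tag{5.3}$$

The iterate $\pi_k$ lies in $\mathcal B(\pi_0)$ whenever $2k\le m$. For these $k$, (5.3) gives

$$b-\operatorname{adv}(\pi_{k+1})\le(1-1/n)\big(b-\operatorname{adv}(\pi_k)\big).$$

Take $K=\lfloor m/2\rfloor+1$, so that $n/(2r)\le K\le n$. Since $\ell(\pi_0)\ge0$, we have $\operatorname{adv}(\pi_0)\ge-\delta\Lambda$. Hence

$$\operatorname{adv}(\pi_K)\ge\big(1-e^{-1/(2r)}\big)b-\delta\Lambda.$$

In this case $\Lambda\le2L$, so the right side is at least $c\Lambda$ when $\delta$ is small enough. ∎

**Corollary 5.2.** *Run Algorithm 2 of [11] from $X_0^{(0)}=\mathbf e\mathbf e^{\mathsf T}/n$. Round by exact linear assignment, with lexicographic tie-breaking. Take the first step size small enough that the first projected point has positive entries. Then, for any $p$ and any schedule of the regularization parameters,*

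$$\operatorname{adv}(X^{\rm best})\ge c\operatorname{adv}^*$$

*with probability at least $1-Cn^{-c}$.*

*Proof.* At the starting point, the gradient of the regularizer is a multiple of $\mathbf e\mathbf e^{\mathsf T}$. Since the projected point is positive, the first step is a negative multiple of $\nabla f$ with its row and column means removed. Rounding this iterate gives the permutation $\pi_0$ of Algorithm 1. The refinement in [11, Section 6.1] is Step 2, and $X^{\rm best}$ is at least as good as its result. ∎

### 5.2. Other starting points and other distributions

**Theorem 5.3.** *Suppose that $L>0$ and $L_{\rm lin}\le c_0L/24$. Let the entries of $B$ above the diagonal be i.i.d., with variance one and third absolute central moment $\gamma$. Put $a=\max|A_{xy}|$, and run Step 2 from any fixed $\pi_0$. Then (5.1) holds with probability at least*

$$1-Cn^{-c}-C\gamma\,a^3n^4(\log n)^2/L^3.$$

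*Here $L$, $L_{\rm lin}$ and $\Lambda$ keep their Gaussian definitions. For Gaussian entries, the last term can be omitted.*

*Proof.* In the Gaussian case, (G2) gives $\operatorname{adv}(\pi_0)\ge-\delta\Lambda$ with the required probability. Case 2 above then applies unchanged.

For other laws, center the entries and use Lindeberg's method as in [4]. The variables needed in Case 2 are $\max(\pm\ell)$, $\max q$, $\operatorname{adv}(\pi_0)$ and $\min_{\mathcal B(\pi_0)}(q+2\Psi)$. Each has the form $\min_j\max_k\xi_{jk}(B)$. Each index takes at most $n!$ values, and the linear forms $\xi_{jk}$ have coefficients bounded by $Ca$.

With $\lambda=n\log n/(\delta\Lambda)$, such a variable is within $\delta\Lambda$ of

$$F=-\lambda^{-1}\log\sum_j\Big(\sum_ke^{\lambda\xi_{jk}}\Big)^{-1}.$$

For $i\le3$, the $i$-th derivative of $F$ in a single entry is bounded by $Ca^i\lambda^{i-1}$. Let $\chi$ be a smooth step function with transition width $\delta\Lambda$. The third derivative of $\chi\circ F$ in a single entry is then bounded by $Ca^3\lambda^2/(\delta\Lambda)$.

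Replace the entries of $B$ by Gaussians one at a time. By Taylor's formula, $\mathbb E\chi(F)$ changes in total by at most $C\gamma n^2a^3\lambda^2/(\delta\Lambda)$. Thus the inequalities used in Case 2 hold with $4\delta$ in place of $\delta$, with the stated probability. ∎

The condition on $L_{\rm lin}$ holds whenever $A+A^{\mathsf T}$ has constant row sums. It also holds with high probability when $A$ is symmetric with i.i.d. entries from a fixed bounded nondegenerate law. In that case $L_{\rm lin}=O(n)$, while $L=\Omega(n^{3/2})$ by (3.2), so the error term tends to zero. Theorem 5.3 therefore covers the uniformly random instances of Taillard [17].

## 6. Local optimality is not sufficient

One might hope to prove Theorem 5.1 by showing that all local optima are good. This is false.

**Theorem 6.1.** *For infinitely many $n$ there is a matrix $A$ such that, with probability $1-o(1)$, some locally 2-optimal permutation $\pi$ satisfies $\operatorname{adv}(\pi)\le n^{-1/400}\operatorname{adv}^*$.*

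*Proof.* The matrix has a dominant rank-one part and a weaker part consisting of triangles. We place the first part near a null vector of $B$ and use the second to block all exchanges. All random estimates below hold with probability $1-o(1)$.

*Step (i): the matrix.* Let $n=3t^{100}$. Divide $\mathcal N$ into $t$ equal classes, and divide each class into triples. Let $N$ be the adjacency matrix of the resulting disjoint triangles. Put $u_x=\Phi^{-1}((j-\frac12)/t)$ on class $j$, and set

$$A_{xy}=-\tfrac12(u_xu_y+\kappa N_{xy})\quad(x\ne y),\qquad\kappa=n^{1/2-1/300}.$$

Since $\sum_xu_x=0$, the row sums of $A$ are $O(\kappa)$. Hence $M_{xy}=u_xu_y+\kappa N_{xy}+o(1)$ for $x\ne y$, and $\sum_x\|M_x\|\ge cn^{3/2}$. By (3.2) and Theorem 5.1, $\operatorname{adv}^*\ge cn^{3/2}$.

*Step (ii): large entries.* Let $\mathcal G$ be the graph of pairs with $B_{ij}\ge\tau:=1.14\sqrt{\log n}$. It is a random graph with edge probability $\eta=n^{-0.6498+o(1)}$.

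Consider two disjoint triangles of $\mathcal G$ and four pairs joining them. The expected number of such configurations in which the four entries sum to at least $4.2\sqrt{\log n}$ is

$$O\big(n^6\eta^6n^{-4.2^2/8}\big)=o(1).$$

So there are none.

Take an independent copy $\mathcal G'$ of $\mathcal G$. Couple $B$ with a matrix $B'$ of the same law, whose graph of large entries is $\mathcal G'$. To do so, draw for each pair one Gaussian value conditioned to be below $\tau$ and one conditioned to be above it, and let each graph select between them. Then $B'$ is independent of $\mathcal G$ and agrees with $B$ outside $\mathcal G\cup\mathcal G'$. Both graphs have degrees at most $2n\eta$, and all entries of $B$ and $B'$ have modulus at most $3\sqrt{\log n}$.

*Step (iii): an approximate null vector.* Add an independent $N(0,2)$ diagonal to $B'$. This gives an orthogonally invariant Gaussian matrix $W$, of operator norm at most $3\sqrt n$. It is orthogonally similar to a tridiagonal matrix whose last column has just two nonzero entries, with laws $N(0,2)$ and $\chi_1$ [7]. Its eigenvalue $\lambda$ of least modulus thus satisfies $|\lambda|\le\log n$.

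Let $o$ be a corresponding unit eigenvector with a random sign. Multiplying $o$ by an independent $\chi_n$ variable gives a standard Gaussian vector $z$. Sort the coordinates of $z$ into $t$ equal consecutive groups. Let $w$ take on group $j$ the value that $u$ takes on class $j$.

The empirical distribution function of $z$ is within $1/t$ of $\Phi$, and $\|z\|_\infty\le2\sqrt{\log n}$. On group $j$, both $z_i$ and $w_i$ therefore lie between the Gaussian quantiles of orders $(j-2)/t$ and $(j+1)/t$, truncated at $\pm2\sqrt{\log n}$. These intervals have total length $O(\sqrt{\log n})$, so

$$\|w-z\|^2\le C(n/t)\log n=n^{0.99+o(1)}.$$

Write $w=\langle w,o\rangle o+w'$, so that $\|w'\|\le\|w-z\|$. Given $z$ and the spectrum, the restriction of $W$ to $o^\perp$ is conjugated by a uniform rotation. As a function of that rotation, $(Ww')_i$ has mean $w'_i(\operatorname{tr}W-\lambda)/(n-1)$ and Lipschitz constant at most $6\sqrt n\|w'\|$ in the Frobenius norm.

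On $SO(d)$, a $K$-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-cds^2/K^2}$ [20]. Since $|\operatorname{tr}W|=o(n)$, we obtain $\|Ww'\|_\infty\le C\sqrt{\log n}\,\|w'\|$. By Step (ii), $\|(B-W)w\|_\infty\le n^{0.36}$. Consequently,

$$\|Bw\|_\infty\le n^{0.495+o(1)}.\tag{6.1}$$

*Step (iv): the permutation.* By [12], a random graph on $n'$ vertices, with $3\mid n'$ and edge probability at least $C(n')^{-2/3}(\log n')^{1/3}$, can be partitioned into triangles with probability $1-o(1)$.

Our groups are independent of $\mathcal G$ and have size of order $n^{0.99}$. The edge probability $\eta/\lceil\log_2n\rceil$ exceeds the corresponding threshold $n^{-0.66+o(1)}$. On each group, $\mathcal G$ can be coupled to contain $\lceil\log_2n\rceil$ independent graphs with that edge probability. So each group fails to have a triangle partition with probability at most $1/n$, and all $t$ groups have one.

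Let $\pi$ map the triples of class $j$ onto the triangles of group $j$. Then

$$-f(\pi)=\tfrac12w^{\mathsf T}Bw+\kappa\sum_{x<y}N_{xy}B^\pi_{xy}.$$

An exchange within a triple changes nothing. By Step (ii), every other exchange decreases the second term by at least $(4.56-4.2)\kappa\sqrt{\log n}$. By (6.1), it changes the first term by at most $n^{0.495+o(1)}=o(\kappa)$. Thus $\pi$ is locally 2-optimal.

Finally, $|f(\pi)|=O(\kappa n\sqrt{\log n})$ by (6.1). The same bound holds for $|\bar f|\le|\mathbf e^{\mathsf T}A\mathbf e|\max|B_{ij}|$. Hence $\operatorname{adv}(\pi)\le n^{3/2-1/300+o(1)}$, and Step (i) completes the proof. ∎

## 7. Concluding remarks

One Gaussian matrix is enough for a rounded gradient step followed by exchange descent to attain a constant fraction of the optimal advantage, whatever the other matrix is. Bad local optima can exist, but the descent gains a constant fraction before it can travel far enough to reach them.

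The result has three limitations.

* The constant produced by the proof is very small. It does not account for the ratios close to one that are common in the experiments of [11].
* Corollary 5.2 uses only the first iteration and its refinement. It does not measure the further improvement due to the $L_p$ continuation.
* Arbitrary starting points and non-Gaussian entries are covered only under the hypotheses of Theorem 5.3.
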